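# The trade-off between nonmonotonicity and speed for deterministic scalar-model trust region methods in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A trust region method whose model Hessian is a scalar can move only along the negative gradient. We determine, up to logarithmic factors, how nonmonotone such a method must be to reach a given speed. The objective is smooth and strongly convex with condition number $\kappa$, and the dimension $n\ge7$ is fixed. Methods are deterministic. They see gradients at accepted iterates and function values anywhere on the search rays. To halve the optimality gap in $N\le c\sqrt\kappa$ iterations, a method must in the worst case reach a gap of order $\kappa/N^3$ times the initial one. Its increases of the objective must also add up to order $\kappa/N^2$ times the initial gap. One new algorithm meets both bounds in $N$ iterations, up to a factor polylogarithmic in $\kappa$. Hence methods that remain in the initial level set have optimal complexity $\kappa^{1/3}$ up to logarithms, whereas unrestricted methods have polylogarithmic complexity. Monotone acceptance forces order $\sqrt\kappa$ iterations or more, as do the averaged and convex-combination nonmonotone rules with fixed memory and weights bounded away from one.

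**Keywords:** Trust region methods; Scalar model; Nonmonotone acceptance; Worst-case complexity; Lower bounds.

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

and write $g=\nabla f$, $g_k=g(x_k)$ and $f_k=f(x_k)$. The scalar trust region model $g_k^Td+\frac12\gamma_k\|d\|^2$, $\|d\|\le\Delta_k$, is minimized in closed form. Whatever $\gamma_k$ and $\Delta_k$ are, the accepted iterates satisfy

$$x_{k+1}=x_k-h_kg_k,\qquad h_k\ge0.\tag{2}$$

To let long steps through, acceptance is based on a reference value $R_k\ge f_k$, and it implies $f_{k+1}\le R_k$. Grippo, Lampariello and Lucidi [9] use the maximum $F_k$ of the last $M+1$ values. Zhang and Hager [18] use a weighted average of past values. Saeidian and Peyghami [17] combine the scalar model with the term of Ahookhosh and Amini [1],

$$R_k=\epsilon_kF_k+(1-\epsilon_k)f_k,\qquad 0\le\epsilon_k\le\epsilon_{\max}<1.\tag{3}$$

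They prove global convergence and compare (3) with $F_k$ numerically. Behind this comparison is a general question: how much speed does a given amount of nonmonotonicity allow, when the scalar and the radius are chosen as well as possible?

Complexity studies of nonmonotone rules, such as [8], give upper bounds no better than those for monotone rules. Another line of work shows that stepsizes alone can accelerate (2). In unrestricted dimension, the silver schedule [2] needs about $\kappa^{0.786}$ steps. This is optimal for deterministic predetermined schedules [12], and adaptivity lowers it to $\kappa^{40/51}$ [6]. Monotone acceleration is possible when the Hessian is Lipschitz [14]. Alternating long and short steps gives much larger gains under fourth-order growth [4, 5] and for sums of noninteracting well-conditioned terms [13]. None of these results determines what an acceptance rule costs.

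We call (2) a *scalar-model method* if $h_k$ is chosen deterministically from the problem constants, the gradients $g_0,\dots,g_k$, and the entire functions $t\mapsto f(x_i-tg_i)$, $t\ge0$, for $i\le k$. Thus rejected trials, modified secant formulas and exact line searches are free. Full gradients at rejected points are not available. The method of [17] belongs to this class.

Let $\Delta=f(x_0)-f^*$, where $f^*$ is the minimum value. Let $K$ be the first index with $f_K-f^*\le\Delta/2$. The *height* and the *total ascent* of the run are

$$B=\frac{\max_{k\le K}(f_k-f^*)}{\Delta},\qquad A=\frac{\sum_{k<K}\max\{f_{k+1}-f_k,0\}}{\Delta}.$$

For smooth strongly convex functions with condition number $\kappa$, in each fixed dimension $n\ge7$, we obtain the following bounds on the best worst-case value of $K$.

| Restriction | Lower bound (order) | Attained up to a power of $\log\kappa$ |
|---|---|---|
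| Height at most $B\in[1,\kappa]$ | $(\kappa/B)^{1/3}$ | yes |
| Total ascent at most $A\in[1,\kappa]$ | $(\kappa/A)^{1/2}$ | yes |
| Iterates in the initial level set | $\kappa^{1/3}$ | yes |
| Monotone rule, or (3) with fixed $M$, $\epsilon_{\max}$ | $\kappa^{1/2}$ | not claimed |

All the rules cited above confine the iterates to the initial level set. Each of them therefore turns a polylogarithmic complexity into a polynomial one, for every choice of scalar and radius.

Several ingredients come from earlier work. Repairing a long step by shorter ones is the mechanism of [5, 7, 13]. Geometrically shrinking blocks are used to control a last iterate in [11]. The proximal estimates are in the style of [3, 10], and the lower bound uses the resisting oracle of [15]. Our algorithm applies the repair to the excess of $\|g\|^2$ over a moving base level. Our oracle reuses directions, which keeps its dimension bounded.

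Section 2 describes the algorithm and Section 3 analyzes it. Section 4 constructs the problems that give the lower bounds. Section 5 lists what remains open.

## 2 The new algorithm

We scale $f$ so that $g$ is $1$-Lipschitz. The parameters are

$$\Gamma=\lceil\log^2\kappa\rceil,\qquad P=\Gamma^{12n+25},\qquad\tau_0=\kappa^{-2},$$

and an integer $m$ with $P^4\le m\le\kappa$. All procedures act on one current point $x$. A *step* $h$ replaces $x$ by $x-hg(x)$. The *duration* of a stretch of consecutive steps is the sum of their stepsizes, including those taken in nested calls. The algorithm stops if it meets a zero gradient.

**Algorithm 1:** *A scalar-model method with controlled ascent*

**Step 0:** Set $x=x_0$.

**Step 1:** Begin a *stage*. Set $G_0=\|g(x)\|$ and $J=0$, and take the step $h=1$.

**Step 2:** Perform the *sweep* Advance$(2^J)$, Advance$(2^{J-1})$, …, Advance$(1)$.

**Step 3:** **If** $\|g(x)\|\le G_0/2$, **Then** go to Step 1. Otherwise increase $J$ by one and go to Step 2.

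The procedure Advance maintains a base level $\lambda$. The *excess* of a point $z$ is $E(z)=\|g(z)\|^2-\lambda$.

**Procedure Advance$(T)$**

**Step 0:** Set $G=\|g(x)\|$, $\lambda=G^2$, and

$$e_*=G/\sqrt m,\qquad h_*=T/m,\qquad r=h_*e_*,\qquad\delta=e_*^2/(40P).$$

**Step 1:** **If** $E(x)>e_*^2$, **Then** call Reduce and repeat Step 1.

**Step 2:** **If** $m$ long steps have been completed, **Then** return. Otherwise take the *long step* $h_*$, add $2\delta$ to $\lambda$, and go to Step 1.

**Procedure Reduce**

**Step 0:** Set $J=0$ and $e=\sqrt{E(x)}$. We call $e$ the *level* of this call.

**Step 1:** Perform *round* $J$, whose *size* is $2^J\tau_0e$. It consists of *blocks* of lengths $\tau=2^J\tau_0,\,2^{J-1}\tau_0,\dots,\tau_0$. A block of length $\tau$ repeats the following pair of instructions until its duration is at least $\tau$:

- Take the step $\tau/\Gamma^4$. This is an *own step* of the call.
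- While $E(x)>\Gamma^2e^2$, call Reduce.

**Step 2:** **If** $E(x)\le e^2/4$, **Then** return. Otherwise the round has *failed*; increase $J$ by one and go to Step 1.

A *cycle* is one long step, or one call of Reduce made directly by Advance. An *alarm* is raised in three cases:

- (a) A step would increase $f$ by more than $3r^2$. Before the alarm, the step is shortened so that the increase lies in $[2r^2,3r^2]$, and is taken.
- (b) A round of size greater than $r$ is about to begin.
- (c) The current cycle has taken $P$ steps.

An alarm abandons the cycle with all its active calls, subtracts $\delta/2000$ from $\lambda$, and resumes at Step 1 of Advance. An abandoned long step is not counted as completed and does not raise $\lambda$.

**Remark 1.** Each step solves the scalar subproblem with $\gamma_k=1/h$, and (a) is a reduction of the radius. The algorithm uses only gradient norms and function values on the current ray.

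**Remark 2.** Within Advance, $\lambda\le G^2+2m\delta\le2G^2$. Every level exceeds $e_*$, and an own step of level $e$ starts where $E\le\Gamma^2e^2$. By (b), every step of Advance therefore satisfies

$$h\le h_*,\qquad h^2E(x)\le r^2,\qquad h^2\|g(x)\|^2\le3G^2T^2/m^2.\tag{4}$$

## 3 Convergence analysis

We work under one assumption.

**A1.** The function $f:\mathbb R^n\to\mathbb R$ is $(1/\kappa)$-strongly convex, where $\kappa\ge2$, and $g$ is $1$-Lipschitz.

Until Theorem 1, $\kappa$ is sufficiently large in terms of $n$. Constants in $O(\cdot)$ are absolute.

Let $J_hz$ be the proximal point of $z$, so that $J_hz=z-hg(J_hz)$. The *defect* of a step $h$ from $x$ is

$$D=h^2\big(\|g(x)\|^2-\|g(J_hx)\|^2\big).$$

Given a stretch with stepsizes $h_k$, the *shadow* of a point $z_0$ is the sequence $z_{k+1}=J_{h_k}z_k$. Shadows appear only in the analysis.

**Lemma 1.** *Let $x_0,\dots,x_l$ be a stretch of duration $t>0$ and total defect $Q$. Let $(z_k)$ be a shadow and put $q_k=g(z_{k+1})$. Then:*

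*i) $\|g(z_k)\|$ is nonincreasing, and $f(z_k)-f(z_{k+1})\ge h_k\|q_k\|^2$.*

*ii) $\|x_l-z_l\|^2\le\|x_0-z_0\|^2+Q$.*

*iii) $\|g(z_l)\|^2\le\|g(w)\|^2+\|z_0-w\|^2/t^2$ for every $w$.*

*iv) $\sum h_k\langle g(z_0),q_k\rangle\ge\sum h_k\|q_k\|^2$, and hence*

$$\sum h_k\|q_k-g(z_0)\|^2\le t\big(\|g(z_0)\|^2-\|g(z_l)\|^2\big).$$

*Proof.* Monotonicity of $g$ gives $\langle g(z_k)-q_k,q_k\rangle\ge0$. This and convexity give (i).

For (ii), consider one step $x\to x^+$, $z\to z^+$, and put $q=g(z^+)$. Expanding the squares gives

$$\|x^+-z^+\|^2-\|x-z\|^2=h^2(\|g(x)\|^2-\|q\|^2)-2h\langle g(x)-q,x-z^+\rangle.$$

The convex function $\varphi=f-\langle q,\cdot\rangle$ is minimized at $z^+$. Hence, for every $w$,

$$\|x^+-z^+\|^2-\|x-z\|^2\le h^2(\|g(x)\|^2-\|q\|^2)-2h\big(\varphi(x)-\varphi(w)\big).\tag{5}$$

Take $w=J_hx$ and $p=g(w)$. Then $\varphi(x)-\varphi(w)\ge h\langle p-q,p\rangle\ge\frac h2(\|p\|^2-\|q\|^2)$, so the right side of (5) is at most $D$.

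For (iii), convexity gives

$$\|z_k-w\|^2\ge\|z_{k+1}-w\|^2+2h_k\big(f(z_{k+1})-f(w)\big)+h_k^2\|q_k\|^2.$$

By (i), $f(z_{k+1})\ge f(z_l)+\|g(z_l)\|^2\sum_{j>k}h_j$. Summation yields

$$\|z_0-w\|^2\ge\|z_l-w\|^2+2t\big(f(z_l)-f(w)\big)+t^2\|g(z_l)\|^2.$$

Since $f(z_l)-f(w)\ge-\|g(w)\|\|z_l-w\|$, the first two terms on the right add up to at least $-t^2\|g(w)\|^2$.

Finally, (iv) follows from $\langle g(z_0),z_0-z_l\rangle\ge f(z_0)-f(z_l)$ and (i). □

Now fix a run of Advance$(T)$ with $1\le T\le10\kappa$. Put $H=r/\sqrt\delta=\sqrt{40P}\,h_*$ and

$$\Psi(x)=\min_z\big\{\|g(z)\|^2+\|x-z\|^2/H^2\big\}.$$

**Lemma 2.** *Every step $x\to x^+$ of the run satisfies*

$$\Psi(x^+)\le\Psi(x)+\frac D{H^2},\qquad D\le\frac43h^2\big(\|g(x)\|^2-\Psi(x^+)\big),\qquad f(x^+)\le f(x)+\frac D2.$$

*Proof.* The first inequality follows from Lemma 1(i)–(ii). Put $w=J_hx$, so that $\|x^+-w\|^2\le D$. Then $\Psi(x^+)\le\|g(x)\|^2-D/h^2+D/H^2$, and $h\le H/2$ gives the second inequality. The third follows by expanding $f$ at $w$, since $f(w)\le f(x)$ and $\langle g(w),x^+-w\rangle=h\langle g(w),g(w)-g(x)\rangle\le0$. □

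For now we consider only cycles that begin within the first $P^3m$ steps. Lemma 5 will show that there are no others. Let $u$ denote the shadow of the starting point of the run. By (4) and $m\ge P^4$, the total defect is $O(G^2T^2/P)$. Hence

$$\|x-u\|=O(GT/\sqrt P),\qquad\|g(x)\|\le2GT.\tag{6}$$

We also assume that $\lambda\ge-e_*^2/10$ in the cycle under study. Lemma 5 verifies this by induction on cycles.

All levels then lie in $(e_*,3GT]$, which has the following consequences.

- Rounds 0 and 1 always have size at most $r$.
- A call has $O(\log^2\kappa)=O(\Gamma)$ blocks.
- A while loop makes $O(\log\kappa)$ calls, because successive levels at least halve.
- At most $O(\log\kappa)$ calls are active at once.

A cycle consisting of a call of level $e$ is *safe* if $\Psi\ge\lambda-e^2/\Gamma^2$ at every point it produces. Nested calls have larger levels and inherit this inequality. The *weight* of an own step $h$ of a call of level $e$ is $2h^2\Gamma^2e^2$. The weight of a stretch is the sum of the weights of all its steps.

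**Lemma 3.** *In a safe cycle, each defect is at most the corresponding weight, and no step is shortened. Every call in the cycle, of level $e$ say, has the following properties.*

*i) A completed block of length $\tau$ has duration at most $2\tau$ and weight at most $3\tau^2e^2/\Gamma^2$. Whether or not the block is completed, any round $J\ge1$ completed by a call made from it has size $O(\tau e/\Gamma)$.*

*ii) Rounds start and end at points with $E\le2e^2$. Round 0, when completed, fails. If a round fails, the shadow of its starting point has $E\ge e^2/5$ throughout its first block.*

*iii) Consider the stretch from the start $a$ of the call to the end $a'$ of a round $J\ge1$ of size $\sigma$. Its duration is at most $8\sigma/e$ and its weight is at most $6\sigma^2/\Gamma^2$. If $E(z)\le e^2/10$ and the shadow of $z$ over this stretch ends at $z'$, then*

$$\|a'-z'\|^2\le\|a-z\|^2-\sigma^2/500.\tag{7}$$

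*Proof.* Lemma 2 and safety give $D\le2h^2\Gamma^2e^2\le2r^2$. A step thus increases $f$ by at most $r^2$, so it was not shortened.

We use induction on the nesting, starting with the innermost calls. Put $\rho=e/\Gamma$. We maintain that the starting point $y$ of each block of length $\tau$ has a companion $z$ with

$$E(z)\le2e^2,\qquad\|y-z\|^2\le12\rho^2\tau^2.\tag{8}$$

At the start of a round we take $z=y$.

Follow the shadow of $z$ through the block. The own steps have total weight at most $2\rho^2\tau^2$. Each nested call has level $e_i>\Gamma e$, so (7) applies to it. Let $\sigma_i$ be the size of its last completed round $J\ge1$. Lemma 1(ii) and (7) give

$$\sum_i\sigma_i^2/500\le14\rho^2\tau^2.$$

This proves the size bound. In a completed block it also bounds the total nested weight by $\rho^2\tau^2$. In one while loop we have $\sum1/e_i\le2/(\Gamma e)$, so an own step together with its loop lasts $O(\tau/\Gamma^2)$. This proves (i).

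For the next block, take as companion the endpoint $\tilde z$ of the shadow of $y$. Its squared distance from the iterate is at most $3\rho^2\tau^2=12\rho^2(\tau/2)^2$. By Lemma 1(iii), $E(\tilde z)\le E(z)+12\rho^2$.

At the end of a round, $\|x-\tilde z\|\le\sqrt3\rho\tau_0$. Since $\lambda\le2\kappa e^2$ and $g$ is $1$-Lipschitz, this gives $E(x)\le E(\tilde z)+\rho^2$. Over the $O(\Gamma)$ blocks of the call, these increments add up to $O(e^2/\Gamma)$. This maintains (8) and proves the first claim of (ii).

The same estimate shows that, in a failed round, the companion after the first block has $E\ge e^2/4-O(e^2/\Gamma)$. With Lemma 1(i), this proves the last claim of (ii).

Steps $h\le1$ do not increase $\|g\|$, so blocks of length $\tau_0$ contain no nested calls. Round 0 multiplies $\|g\|$ by at least $1-\tau_0$. It ends with $E\ge e^2-2\tau_0(\lambda+e^2)>e^2/4$, and so it fails.

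The duration and weight in (iii) follow by summing (i). To prove (7), consider the first block of the failed round $J-1$. Its length is $\tau=\sigma/(2e)$. Let $y_0,\dots,y_l$ be the shadow of its starting point, and put $p_j=g(y_{j+1})$.

Take a step $k$ that begins within duration $\tau/2$ of the start of this block. Put $s=\sum_{j\ge k}h_j\ge\tau/2$ and $\bar p=s^{-1}\sum_{j\ge k}h_jp_j$. By Lemma 1(iv), $\|g(y_k)-\bar p\|\le2e$. Define $q$ and $\varphi$ as in (5), for the shadow of the point $z$ in (iii). Convexity gives

$$\varphi(y_k)-\varphi(y_l)\ge\sum_{j\ge k}h_j\langle p_j-q,p_j\rangle\ge\frac s2\big(\|g(y_l)\|^2-\|q\|^2+\|\bar p-q\|^2\big),$$

$$\varphi(x_k)-\varphi(y_k)\ge-\big(\|\bar p-q\|+2e\big)\sqrt3\,\rho\tau.$$

Add these and minimize over $\|\bar p-q\|$. By (5) with $w=y_l$, the step changes the squared distance to the shadow of $z$ by at most

$$h_k^2\big(\|g_k\|^2-\|g(y_l)\|^2\big)-h_k(s-h_k)\big(\|g(y_l)\|^2-\|q\|^2\big)+O(h_k\tau e^2/\Gamma).$$

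The first term is at most the weight of the step. Moreover $s-h_k\ge\tau/4$ and $\|g(y_l)\|^2-\|q\|^2\ge e^2/10$. The change is therefore at most the weight minus $h_k\tau e^2/50$.

These steps last at least $\tau/2$ in total. Every other step adds at most its weight. The total change is thus at most $6\sigma^2/\Gamma^2-\sigma^2/400$, which proves (7). □

The next lemma is the only place where the dimension enters.

**Lemma 4.** *In a safe cycle, a chain of nested calls headed by a completed call has at most $2n+3$ members. The cycle ends after a round $J\ge1$ of its outermost call, either by a normal return or by alarm (b).*

*Proof.* Let $C_0\supset C_1\supset\dots\supset C_{d+2}$ be such a chain, with levels $e_i$. We first identify a common drift $p$. We then show that the motions relative to this drift form nearly non-acute angles.

Let $C_1$ lie in a block of $C_0$ of length $\tau$. Since $\tau>\tau_0$, this block has a successor in its round. Let $b$ be the start of the preceding block of that round or, if there is none, the start of the preceding round. Put $p=g(b)$, $\vartheta=\Gamma e_0$ and $v(y)=g(y)-p$.

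Let $(y_k)$ be the shadow of $b$ up to the end of the successor block, and let $t_k=O(\tau)$ be the elapsed durations. The shadow stays within $O(\tau e_0/\Gamma)$ of the iterates. By safety, the definition of $\Psi$, and $\tau\le H$,

$$-O(e_0^2/\Gamma^2)\le E(y_k)\le\vartheta^2.\tag{9}$$

Lemma 1(iv) gives $\sum h_k\|v(y_{k+1})\|^2=O(\vartheta^2\tau)$. Hence $y_k=b-t_kp+O(\vartheta\tau)$. By averaging, some $y_l$, at least $\tau/4$ after the end of our block, has $\|v(y_l)\|=O(\vartheta)$. Then (9) gives $\langle v(y_l),p\rangle=O(\vartheta^2)$.

Let $y$ be within $\vartheta\tau$ of an iterate $x_k$ of our block. Then

$$b-y=t_kp+O(\vartheta\tau),\qquad y-y_l=(t_l-t_k)p+O(\vartheta\tau),$$

and both coefficients of $p$ are at least $\tau/4$. Monotonicity of $g$ for these two pairs bounds $\langle v(y),p\rangle$ from both sides. We obtain

$$|\langle v(y),p\rangle|+\big|E(y)-\|v(y)\|^2\big|=O\big(\vartheta\|v(y)\|+\vartheta^2\big).\tag{10}$$

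Now let $2\le i\le d+1$, so that $e_i\ge\Gamma\vartheta$. Let $\sigma_i=\tau_ie_i$ be the size of the round of $C_i$ that contains $C_{i+1}$. Let $b_i$ be the start of the preceding round, which failed. By Lemma 3(i), $\sigma_j=O(\sigma_i/\Gamma)$ for $j>i$.

Follow the shadow $(y_k^i)$ of $b_i$ until $C_{d+2}$ starts. This takes duration $O(\tau_i)$, and the shadow stays within $O(\sigma_i/\Gamma)$ of the iterates. Put

$$W_i=\sum_kh_k\,v(y^i_{k+1}).$$

Estimate (10) applies to this shadow and gives $\|v(y_k^i)\|=O(e_i)$.

The excess of this shadow is at least $e_i^2/5$ for a duration of at least $\tau_i/2$. Afterwards it is at least $-O(e_i^2/\Gamma^2)$, as in (9). Lemma 1(iv) and (10) now give

$$\langle v(b_i),W_i\rangle\ge\sum_kh_kE(y^i_{k+1})-O(\tau_i\vartheta e_i)\ge\tau_ie_i^2/20.$$

Hence $\|W_i\|\ge c\,\sigma_i$ for an absolute constant $c>0$.

For $j>i$, every point $y$ of the $j$th shadow satisfies $b_i-y=tp+W_i+O(\sigma_i/\Gamma)$ with $t=O(\tau_i)$. Monotonicity gives $\langle v(y)-v(b_i),b_i-y\rangle\le0$. With (10), this yields

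$$\langle v(y),W_i\rangle\le O\big(e_i\sigma_i+\tau_i\vartheta e_j+e_j\sigma_i/\Gamma\big)=O(e_j\sigma_i/\Gamma).$$

Summing with the stepsizes gives $\langle W_j,W_i\rangle\le O(\sigma_i\sigma_j/\Gamma)$.

So the cosines $c_{ij}$ between the $d$ vectors $W_i$ satisfy $c_{ij}\le\theta=O(1/\Gamma)$ for $i\ne j$. We finish with a standard approximate form of Rankin's bound [16]. The matrix $(c_{ij})$ is positive semidefinite with rank at most $n$, so

$$d^2/n-\theta d^2\le\sum_{i,j}(c_{ij}+1)(c_{ij}-\theta)\le2d.$$

For large $\kappa$ this forces $d\le2n$.

A call has at most $\Gamma^6$ own steps and direct subcalls together. A completed call therefore has at most $\Gamma^{6(2n+3)}$ steps. Since $O(\log\kappa)$ calls are active at any time, the cycle never reaches $P$ steps. This excludes alarm (c). Lemma 3 excludes alarm (a), and it excludes alarm (b) in nested calls. □

**Lemma 5.** *Let $1\le T\le10\kappa$, and let Advance$(T)$ start at $a$. It returns after fewer than $P^3m$ steps, with duration at least $T$ and total defect $O(G^2T^2/P)$. Its final point $a'$ satisfies*

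$$\|g(a')\|^2\le(1+1/P)G^2,\qquad f(a')\le f(u)+G^2T/\Gamma^2,$$

*where $u$ is the endpoint of the shadow of $a$. All its iterates satisfy*

$$f(x)\le f(a)+G^2T/\Gamma^2+6PG^2T^2/m^3.\tag{11}$$

*Proof.* We first show that every cycle starts with

$$\Psi(x)\le\lambda+e_*^2/10.\tag{12}$$

This holds initially, and it implies $\lambda\ge-e_*^2/10$. By Lemma 2 and (4), a step ending at a point with $\Psi\ge\lambda$ has defect at most $2r^2$. Such a step is not shortened, and it raises $\Psi$ by at most $2\delta$.

*Case I: the cycle produces a point with $\Psi<\lambda$.* Counting from the last such point, the cycle ends with $\Psi\le\lambda+2P\delta=\lambda+e_*^2/20$. Thus (12) survives any update of $\lambda$.

*Case II: all produced points have $\Psi\ge\lambda$.* A long step raises $\Psi$ by at most the increase of $\lambda$. A call of Reduce is safe. By (12), the minimizer $z$ defining $\Psi$ at its start has $E(z)\le e^2/10$. By (7), the call lowers $\Psi$ by at least $\sigma^2/(500H^2)$, where $\sigma$ is the size of its last round. If it ends in an alarm, Lemma 4 gives $\sigma>r/2$, so the decrease is at least $\delta/2000$. Again (12) is preserved.

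There are at most $m$ completed long steps, and $\lambda\ge-e_*^2/10$. Hence there are $O(G^2/\delta)=O(Pm)$ alarms. Only $O(\log\kappa)$ consecutive cycles can be calls that return normally. The number of steps is therefore $O(P^2m\log\kappa)<P^3m$.

The duration and the final gradient bound follow from the return condition. The defect was bounded just before (6).

If $\|g(x)\|\le3\Gamma G$, convexity and (6) give

$$f(x)\le f(u)+G^2T/\Gamma^2\le f(a)+G^2T/\Gamma^2.$$

This covers $a'$ and the start of every cycle, except for calls of level $e>2\Gamma G$.

Such a call is automatically safe, because $\Psi\ge0>\lambda-e^2/\Gamma^2$. Consider one of its rounds, with first block of length $\tau$. At the end of the round, $f$ exceeds its value at the shadow of the round's starting point by at most $O(\tau e^2/\Gamma)$. If the round fails, that shadow has descended by at least $\tau(\lambda+e^2/5)\ge\tau e^2/10$. The next-to-last round failed, and its descent outweighs all the errors. So the call ends no higher than it began.

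Finally, any cycle raises $f$ by at most $3Pr^2$ along the way. Hence every cycle starts at most $3Pr^2$ above $f(a)+G^2T/\Gamma^2$, and (11) follows. □

**Theorem 1.** *For every $n$ there is a constant $C_n$ with the following property. For all $\kappa\ge2$ and $N\ge1$, there is a scalar-model method that, for every $f$ satisfying A1 and every nonoptimal $x_0$, achieves*

$$K\le C_nN(\log\kappa)^{192n+400},\qquad B\le\max\{1,\kappa/N^3\},\qquad A\le\kappa/N^2.$$

*It uses one gradient and $O(\log\kappa)$ function values per iteration.*

*Proof.* Put $m=\lceil P^4N\rceil$. If $m>\kappa$, or if $\kappa$ is below a threshold depending on $n$, then $\lceil\kappa\rceil$ monotone steps $h=1$ suffice. Otherwise use Algorithm 1.

Consider a stage starting at $a$. We show by induction that its sweep with $T=2^J$ begins at a point with

$$f\le f(a)-TG_0^2/20.\tag{13}$$

For $J=0$ this follows from the step $h=1$. Since $f(a)-f^*\le\kappa G_0^2/2$, inequality (13) implies $T\le10\kappa$. So Lemma 5 applies, the stage has made $O(\log^2\kappa)$ calls of Advance, and each has $G\le2G_0$.

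Let $z$ be the endpoint of the shadow of the sweep's starting point over its first Advance. Pass from each Advance to the next by Lemma 1(ii)–(iii), as in the proof of Lemma 3. Each passage adds $O(G_0^2/P)$ to the squared gradient norm of the companion. The last companion is within $O(G_0/\sqrt P)$ of the iterate. Hence the sweep ends with $\|g(x)\|\le\|g(z)\|+G_0/6$.

If the stage continues, then $\|g(z)\|\ge G_0/3$. By Lemmas 1(i) and 5, the sweep has then lowered $f$ by at least $TG_0^2/10$. This proves (13) for the next sweep.

By (13) and Lemma 5, every stage ends below its starting value. In particular, $TG_0^2\le20\Delta$. By (11), every iterate of the sweep satisfies

$$f(x)\le f(a)+TG_0^2\Big(\frac{240P\kappa}{m^3}-\frac1{40}\Big).$$

If $\kappa/N^3\le P^{10}$, the bracket is negative and $B=1$. Otherwise $B\le1+4800P\kappa/m^3\le\kappa/N^3$.

Initially $\|g\|^2\le2\Delta$, and the gap is halved once $\|g\|^2\le\Delta/\kappa$. So $O(\log\kappa)$ stages suffice. They contain $O(\log^3\kappa)$ calls of Advance, and hence at most $P^4m\le2P^8N$ steps. Each Advance ascends by at most $3r^2P^3m=O(P^3\kappa\Delta/m^2)$ in total. This gives $A\le\kappa/N^2$.

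The shortened step in (a) is found by bisection. By (6), the admissible stepsizes contain an interval of relative length $\kappa^{-O(1)}$, so $O(\log\kappa)$ function values suffice. □

## 4 Worst-case test problems

We now show that both exponents in Theorem 1 are optimal. The test problem is a narrow valley with a steep round wall. Inside it, a weak sideways force keeps turning toward a direction that the method has not recently explored. As a result, every long step hits the wall.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $n\ge7$, and let $N$ be an integer with $1\le N\le c\sqrt\kappa$. For every scalar-model method there are a $C^\infty$ function satisfying A1 and a starting point such that either $K>N$, or*

$$B\ge c\kappa/N^3\quad\text{and}\quad A\ge c\kappa/N^2.$$

*Proof.* **The family of functions.** Put $s_j=0.55j$. Let $u_0,u_1,\dots$ be unit vectors in $\mathbb R^{n-1}$ with $u_j\perp u_{j-1}$, to be chosen below. Define a smooth unit vector $a(s)$ as follows.

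- For $s\le s_1$, it equals $u_0$.
- On $[s_j,s_j+0.01]$, $j\ge1$, it turns from $u_{j-1}$ to $u_j$ along a quarter circle, with a fixed smooth profile.
- On $[s_j+0.01,s_{j+1}]$, it equals $u_j$.

Thus $a(s)=\sum_j\beta_j(s)u_j$, where $\beta_j$ vanishes on $(-\infty,s_j]$ for $j\ge1$.

Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1.01]$ and to $0$ on $[1.02,\infty)$. Fix a smooth $\psi$ that vanishes on $[0,1]$, with $0\le\psi''\le1$ and $\psi''=1$ on $[1.005,\infty)$. Put

$$\ell=100N,\qquad\Lambda=\kappa/(16\ell),\qquad\eta^2=c_1/\ell,$$

where $c_1>0$ is a small absolute constant. For $x=(s,y)$ and $w=y/\eta$, define

$$f(x)=\frac{(s-4\ell)^2}{8\ell}+\eta^2V(s,w),\qquad V=\frac{\|w\|^2}{200}+\Lambda\psi(\|w\|)-\chi(\|w\|)\langle a(s),w\rangle.$$

We fix $c_1$ first and then take $c$ small. This makes $\Lambda$ and $\Lambda\eta^2=c_1\kappa/(16\ell^2)$ as large as needed.

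The last term of $V$ has bounded first and second derivatives. It is nonlinear in $w$ only where $1.01\le\|w\|\le1.02$, and there the wall term dominates its Hessian. Hence

$$I/100\preceq f_{yy}\preceq(\Lambda+O(1))I,\qquad\|f_{sy}\|=O(\eta),\qquad f_{ss}=\frac1{4\ell}+O(\eta^2).$$

For small $c_1$ it follows that $I/(8\ell)\preceq\nabla^2f\preceq2\Lambda I$. So $f/(2\Lambda)$ satisfies A1. This scaling only rescales stepsizes, and we work with $f$.

Start at $x_0=0$. Since $-1\le f^*\le0$, we have $2\ell\le\Delta\le2\ell+1$. Where $s\le\ell$, the gap is at least $9\ell/8-1>\Delta/2$. So the method must pass $s=\ell$. On $0\le s\le\ell$,

$$0.7\le-f_s\le1.01.\tag{14}$$

A step $h$ maps $w$ to $w-hv$, where

$$v=\nabla_wV=\theta w-\chi(\|w\|)a(s)\tag{15}$$

for a scalar $\theta=\theta(s,w)$. When $\|w\|\le1$, we have $\theta=1/100$.

**Choosing the directions.** Take any $u_0$. For $j\ge1$, choose $u_j$ when the first iterate with $s>s_j$ is produced. Until then, answer as if the term containing $u_j$ were absent.

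Consider the iterates with $s\in(s_j-2.19,\,s_j]$. By (14) they are consecutive. On this interval $a(s)$ lies in the span of $u_{j-4},\dots,u_{j-1}$, with negative indices omitted. Let $S_j$ be spanned by these vectors and the $w$-component of the first such iterate. By (15), $S_j$ contains the $w$-components of all the rays from these iterates. In particular, it contains the $w$-component of the first iterate beyond $s_j$.

If the interval contains no iterate, let $S_j$ be spanned by $u_{j-1}$ and the $w$-component of the first iterate beyond $s_j$. In both cases $\dim S_j\le5<n-1$, and we choose $u_j\perp S_j$.

We stop after $N$ steps, or at the first iterate with $s>\ell$. The remaining directions are chosen by the same rule, omitting any iterate that does not exist.

**Every long step hits the wall.** We claim that each iterate with $s\le\ell$ satisfies

$$\|w-hv\|\ge\tfrac h2\max\{1,\|w\|\}\qquad\text{for all }h\ge2.1.\tag{16}$$

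If $\|w\|\le1$, then $\|v\|\ge0.99$. If $\|w\|\ge1.01$, then $\|v\|\ge10\|w\|$ because $\Lambda$ is large. In both cases (16) follows.

For the remaining layer, let $\pi(w)=w/\max\{1,\|w\|\}$ be the projection onto the unit ball. Put $\zeta_j=|\langle u_j,\pi(w)\rangle|$. This number is zero at the first iterate beyond $s_j$, or at $x_0$ if $j=0$. Every later step that ends with $s\le s_j+0.56$ has $h\le0.8$.

By (15), such a step scales $w$ and then translates it by at most $h$. The scaling does not increase $\zeta_j$. Indeed, inside the ball its factor has modulus at most one, and outside the ball $\pi(w)$ is already a unit vector. The translation increases $\zeta_j$ by at most $h$. By (14),

$$\zeta_j\le(s-s_j)/0.7\qquad\text{for }s_j<s\le s_j+0.56.$$

At most two directions occur in $a(s)$, and two occur only during a turn. Hence $|\langle a(s),\pi(w)\rangle|\le(0.56+0.01)/0.7<0.82$.

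For $1\le\|w\|\le1.01$, the component of $v$ orthogonal to $w$ therefore has norm at least $0.57$. This proves (16). The argument used only directions that had already been chosen.

**The answers are consistent.** The term of $f$ containing $u_j$ is $-\eta^2\chi(\|w\|)\beta_j(s)\langle u_j,w\rangle$. Its gradient vanishes at all iterates with $s\le s_j$.

It also vanishes on their rays. For a ray starting in $(s_j-2.19,s_j]$, this holds because $u_j\perp S_j$. A ray starting earlier passes $s_j$ only when $h>2.19/1.01>2.1$. By (16), it then has $\|w\|\ge1.05$, where $\chi=0$. So all answers agree with the final function, and the deterministic method produces the same iterates on it.

**Counting the ascent.** Suppose $K\le N$. By (14), the steps up to the first iterate with $s>\ell$ last at least $\ell/1.01>90N$. Those with $h\ge10$ therefore last at least $80N$.

For such a step put $t=\max\{1,\|w\|\}$. By (16), the new norm is at least $ht/2$. So $\psi(\|w\|)$ increases by at least

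$$\tfrac12(ht/2-2t)^2\ge0.4h.$$

The term $\|w\|^2/200$ also increases. The remaining terms of $f$ decrease by at most $2h$. Hence the step raises $f$ by at least $(0.4\Lambda\eta^2-2)h\ge0.2\Lambda\eta^2h$. It follows that

$$B\Delta\ge2\Lambda\eta^2,\qquad A\Delta\ge16N\Lambda\eta^2.$$

Since $\Delta\le201N$ and $\Lambda\eta^2$ is a fixed multiple of $\kappa/N^2$, the theorem follows. □

**Corollary 1.** *Fix $n\ge7$, and consider the best worst-case value of $K$ for scalar-model methods under A1.*

*i) Subject to height at most $B\in[1,\kappa]$, it is $(\kappa/B)^{1/3}$. Subject to total ascent at most $A\in[1,\kappa]$, it is $(\kappa/A)^{1/2}$. Both statements hold up to constants and powers of $\log\kappa$ depending only on $n$.*

*ii) It is at least $c\sqrt\kappa$ for monotone methods. Under the Zhang–Hager rule with weights at most $\omega<1$, it is at least $c\sqrt{(1-\omega)\kappa}$. Under rule (3) with $M\ge1$, it is at least $c\sqrt{(1-\epsilon_{\max})^M\kappa/M}$. Here $c>0$ is absolute.*

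*Proof.* Part (i) combines Theorems 1 and 2. For (ii) it suffices to bound the total ascent. It is zero for monotone methods, and otherwise it is at most $\sum_k(R_k-f_k)/\Delta$.

The Zhang–Hager values satisfy $R_0=f_0$ and $Q_kR_k=(Q_k-1)R_{k-1}+f_k$, with $1\le Q_k\le1/(1-\omega)$. They are nonincreasing, and $R_k-f_k=(Q_k-1)(R_{k-1}-R_k)$. Summation gives $A\le1/(1-\omega)$.

Under (3), $F_k$ is nonincreasing. Extend a finite run by constant values, which respects the rule. For $j\ge k$,

$$F_k-f_{j+1}\ge(1-\epsilon_{\max})(F_k-f_j).$$

Hence $F_k-F_{k+M}\ge(1-\epsilon_{\max})^M(F_k-f_k)$. Summation gives $A\le M(1-\epsilon_{\max})^{-M}$. □

## 5 Conclusion

For deterministic scalar-model methods on smooth strongly convex problems in fixed dimension $n\ge7$, the attainable speed is set by how far the objective may rise. A height allowance $B$ gives complexity $(\kappa/B)^{1/3}$, and an ascent allowance $A\ge1$ gives $(\kappa/A)^{1/2}$, up to logarithms. In particular, no change of the scalar or the radius can bring a method with rule (3) and fixed parameters below order $\sqrt\kappa$. Requiring only that the iterates stay in the initial level set allows $\kappa^{1/3}$ up to logarithms.

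Algorithm 1 establishes these exponents, but its logarithmic factors are too large for practical use, and we report no experiments. We have not determined whether the bounds in Corollary 1(ii) are attained under those particular rules. The lower bounds also remain open for $n\le6$, for randomized methods, and for methods that evaluate full gradients at rejected points.
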